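# Active Anomaly Detection with Switching Cost: The Exact Minimum Search Cost for a Uniform Prior and Skip-Free Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One of $M$ processes, chosen uniformly at random, is anomalous. The processes are probed one at a time, at a cost of $c$ per observation and $s$ per switch. We study the *search cost*: the expected cost of all switches and of all observations of normal processes. For every $M$ and every $s/c>0$, we give a rule that minimizes this cost exactly among all adaptive rules, provided that the log-likelihood ratio cannot skip levels on its way down. This covers binary symmetric observations, Brownian observations, and continuous-time Poisson observations in which the anomaly has the higher rate. The rule cycles through the processes and leaves each at a precomputed threshold, and the thresholds minimize an explicit convex function. With a stopping rule added, its Bayes risk is within $O(c+s)$ of the minimum, uniformly in $M$, when $M(c+s)$ is small and $(M-1)D(g\|f)\ge D(f\|g)$. For other observations whose log-likelihood ratio has finite variance, we bound the loss in search cost by an overshoot term.

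*Index Terms:* Active hypothesis testing, anomaly detection, bandits with switching cost.

## 1. INTRODUCTION

A target occupies one of $M$ cells. A decision maker collects noisy observations from one cell at a time, and pays for each observation and for each move. Chen, Huang, Feng, Zhao and Hu [1] posed this problem and proposed the Deterministic Bounded Switching (DBS) policy. They showed that its Bayes risk is optimal to first order as $c\to0$, with $M$ fixed and $s=O(c)$.

The first-order term is the price of confirming a target that has already been found, and it does not depend on $s$. It therefore cannot tell us how long to stay in a disappointing cell, or where to go next. These choices determine the cost of finding the target, which is of order $M(c+s)$ and dominates the risk when there are many cells. Minimizing it is a bandit problem with correlated arms and switching costs, in which every arm may have to be revisited arbitrarily often.

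We solve this problem exactly for the uniform prior and for skip-free observations, defined in Section 2.

- For every $M$ and every $s/c>0$, the search cost is minimized by a Cyclic Threshold Sweep (CTS). The order of the visits and the exit thresholds are fixed before any data are seen (Theorem 1).
- In Case I of [1], and for small $M(c+s)$, CTS has Bayes risk within $O(c+s)$ of the minimum. The constant does not depend on $M$ or $s/c$ (Theorem 2).
- For binary observations with crossover probability $p$, the Case I rule of DBS, with ties resolved in favour of the current cell, minimizes the search cost if and only if $s/c\le(1-2p)/(Mp(1-p))$ (Corollary 1).

The main step is the lower bound. It must exclude rules that leave a cell on good news, probe a cell briefly to break a tie, or reorder the cells as data arrive. We reduce it to a counting inequality that holds on every sample path.

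**Related Work:**

Active hypothesis testing goes back to Chernoff [2], and Cohen and Zhao [3] specialized it to anomaly detection. Switching costs are treated to first order in [1], [4], [5]. Ubl, Robinson and Hale [6] approximate the best thresholds for infinitely many independent cells, where no cell is revisited.

Exact results are known when switching is free. Feldman [7] and Rodman [8] showed that probing the most likely cell minimizes the expected time spent on the others. For Brownian cells with a stopping rule, optimality of this rule under the uniform prior was a long-standing question [9], [10], recently settled in [11]. A cyclic scanning rule is studied in [12]. With switching costs, bandits have no optimal index rule in general [13].

The closest earlier models are those of Gilbert [14], Onaga [15], and Lössner and Wegener [16]. They include switching costs, but detection is conclusive, so every policy is a fixed schedule. Our cost, restricted to fixed thresholds, is a cost of their type, and our two-cell thresholds correspond to Gilbert's solution. What is new here is that for every $M$ a cyclic schedule is optimal among all rules that can react to inconclusive evidence. The proof uses the value function of Feldman's two-armed problem and a standard rounding device from discrete convex analysis [17].

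## 2. PROBLEM FORMULATION

Let $M\ge2$ and $c,s>0$. Hypothesis $H_m$, with law $\mathbf P_m$, places the target in cell $m$. **The prior is uniform throughout**, and $\mathbf E$ denotes the prior average. The target produces i.i.d. observations from $g$, and normal cells from $f\ne g$, independently across cells. We assume that $f$ and $g$ are mutually absolutely continuous and that $l=\log(g/f)$ has finite variance under both. We also allow Brownian or Poisson observations in continuous time, with costs and divergences counted per unit time.

Let $S_m$ be the sum of the log-likelihood ratios (LLRs) observed in cell $m$, and call $w_m=e^{S_m}$ its weight. Put
$$D_0=D(f\|g),\qquad D_1=D(g\|f),\qquad \sigma=sD_0/c .$$

A policy $\Gamma=(\phi,\tau,\delta)$ has a selection rule, a stopping rule and a decision rule. As in [1], its Bayes risk is
$$R(\Gamma)=P_e(\Gamma)+c\,\mathbf E\tau+s\,\mathbf E\tau_s ,$$
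where $P_e$ is the error probability and $\tau_s$ is the number of switches.

A selection rule is a sequence of *visits*. Visit $k$ chooses a cell $J_k$, using the past and possibly randomization, and observes it up to a stopping time, which may be infinite. Each visit after the first is charged as one switch.

Let $\tau_0$ be the total time spent on normal cells. When $\phi$ is run without stopping, its **search cost** is
$$Q(\phi)=D_0\,\mathbf E\tau_0+\sigma\,\mathbf E\tau_s ,\qquad Q^*=\inf_\phi Q(\phi). \tag{1}$$
Thus $cQ/D_0=c\,\mathbf E\tau_0+s\,\mathbf E\tau_s$. A rule with finite $Q$ eventually stays on the target forever. In bandit terms, $Q$ is the total Bayes regret including switching costs.

**Definition 1.** The following models are called *skip-free*, with level set $\mathcal L$:

- discrete time with $l\in\{-\eta,0,\eta,2\eta,\dots\}$ for some $\eta>0$, where $\mathcal L=\eta\mathbb Z$;
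- Brownian observations, or continuous-time Poisson observations with a higher rate at the target, where $\mathcal L=\mathbb R$.

In these models $S_m$ stays in $\mathcal L$ and cannot pass below a point of $\mathcal L$ without hitting it.

For any model, let $\kappa_0$ be the supremum, over negative levels, of the mean undershoot of $S_m$ under $f$. Let $\kappa_1$ be the corresponding overshoot of positive levels under $g$. Both are finite, by Lorden's inequality [18] in discrete time and because jumps are bounded in continuous time.

## 3. THE CTS POLICY

A sequence $1\ge\theta_1\ge\theta_2\ge\dots>0$ is *admissible* for $\mathcal L$ if every $\log\theta_k$ lies in $\mathcal L$. Set $\theta_k=1$ for $k\le0$. Define
$$\psi(x)=x-1-\log x,\qquad \Phi(x,y)=\Big[(x+y)\log\frac xy-2(x-y)\Big]\mathbf 1\{x>y\},$$
and
$$F(\theta)=(M-1)\Big(1+\frac\sigma2\Big)+\sum_{k\ge1}\Big[\sigma\theta_k+\frac1M\sum_{m=1}^{M-1}\Phi(\theta_{k-m},\theta_k)\Big]. \tag{2}$$
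Let $V_{\mathcal L}$ be the infimum of $F$ over admissible sequences.

**Proposition 1.** The function $F$ is convex and $V_{\mathcal L}$ is attained. For $\mathcal L=\mathbb R$ the minimizer is unique, satisfies $1>\theta_1>\theta_2>\cdots$, and solves
$$\sum_{m=1}^{M-1}\Big[\psi\Big(\frac{\theta_{k-m}}{\theta_k}\Big)-\psi\Big(\frac{\theta_{k+m}}{\theta_k}\Big)\Big]=M\sigma,\qquad k\ge1. \tag{3}$$
Moreover, $(M-1)(1+\sigma/2)\le V_{\mathbb R}\le\frac32M(1+\sigma)$.

The CTS policy uses a minimizer $\theta$, with $\mathcal L=\mathbb R$ if the model is not skip-free.

- **Selection rule.** Visit the cells in the order $1,2,\dots,M,1,2,\dots$. End visit $k$ as soon as the current cell has $S_m\le\log\theta_k$.
- **Stopping rule.** Stop as soon as the current cell has $S_m\ge\log(M/c)$.
- **Decision rule.** Declare that cell.

With Brownian observations, CTS enters a most likely cell and stays until that cell is strictly the least likely. The Case I rule of DBS leaves as soon as the cell loses the lead.

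For $M=2$, homogeneity of (2) and uniqueness make the real minimizer geometric. Then (3) gives $\theta_k=e^{-kh}$ with $\sinh h-h=\sigma$, and $V_{\mathbb R}=\cosh^2(h/2)$.

## 4. OPTIMALITY ANALYSIS

**Theorem 1 (Exact optimality of the CTS selection rule).** Let the prior be uniform, $M\ge2$ and $\sigma>0$.

(a) In a skip-free model with level set $\mathcal L$,
$$Q^*=Q(\mathrm{CTS})=V_{\mathcal L}.$$

(b) In every model of Section 2,
$$V_{\mathbb R}\le Q^*\le Q(\mathrm{CTS})\le V_{\mathbb R}+(M-1)\kappa_0 .$$
In particular, CTS is optimal within a factor $1+\kappa_0/(1+\sigma/2)$.

*Proof:* The full argument is in App. 1 and App. 2. We run an arbitrary rule with no target present, so that all weights tend to zero. For each level $t$, the number of weights above $t$, summed over all switches, defines a function $\alpha(t)$. The switching cost is bounded below in terms of $\int\alpha$. A martingale argument and a counting lemma bound the observation cost below by a functional of the increments of $\alpha$. Rounding $\alpha$ with a single uniform variable preserves both bounds on average. Each rounded function describes a cyclic sweep whose cost equals the bound. □

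Part (a) extends at once to travel costs for which every move costs at least $s$ and some Hamiltonian cycle has all its moves of cost $s$. An example is a robot on a rectangular grid with at least two rows, at least two columns and an even number of cells.

The next theorem transfers the result to the Bayes risk.

**Theorem 2.** Let the prior be uniform.

(a) There are $c_0,C>0$, depending only on the observation model, with the following property. If $(M-1)D_1\ge D_0$ and $M(c+s)\le c_0$, then
$$\Big|\inf_\Gamma R(\Gamma)-\frac{c}{D_1}\log\frac Mc-\frac{c}{D_0}Q^*\Big|\le C(c+s). \tag{4}$$
If the model is also skip-free, then $Q^*=V_{\mathcal L}$ and $R(\mathrm{CTS})\le\inf_\Gamma R(\Gamma)+C(c+s)$.

(b) Fix $M$ and $\sigma$. Impose the Case I stopping and decision rules of DBS, which declare the first cell with $S_m>-\log c$. Let $\nu_c$ be the mean number of observations that the target needs to cross this level. Then, as $c\to0$,
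$$\inf_\phi\,(c\,\mathbf E\tau+s\,\mathbf E\tau_s)=c\,\nu_c+\frac c{D_0}Q^*+o(c).$$
In a skip-free model, the CTS selection rule attains this expansion.

*Proof:* See App. 3. □

The condition $(M-1)D_1\ge D_0$ is Case I of [1] without its vanishing offset. For a given model it excludes only finitely many $M$.

## 5. NUMERICAL RESULTS

Let $f=\mathrm{Bernoulli}(p)$ and $g=\mathrm{Bernoulli}(1-p)$, with $0<p<1/2$. This model is skip-free with $\eta=\log\frac{1-p}p$. Consider the sweeps $\theta_k=e^{-\eta\lceil k/d\rceil}$, which lower the threshold by one step every $d$ visits. The choice $d=M-1$ is the Case I selection rule of DBS, with ties resolved in favour of the current cell and otherwise cyclically.

**Corollary 1.** For integers $d$ with $(M-1)/2\le d\le M-1$, this sweep has
$$\mathbf E\tau_0=\frac{M-1}{2(1-2p)^2}+\frac{(M-d)(M-d-1)}{2M(1-p)},\qquad \mathbf E\tau_s=\frac{M-1}2+\frac{dp}{1-2p}. \tag{5}$$
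Put $\zeta=\dfrac sc\cdot\dfrac{p(1-p)}{1-2p}$. If $\zeta\le1/2$, then $d=\lfloor M(1-\zeta)\rfloor$ minimizes $Q$ among all selection rules. The DBS rule minimizes $Q$ if and only if $\zeta\le1/M$.

The table evaluates (5) for $p=1/6$ and $s=2c$. Search costs are in units of $c$.

| $M$ | Optimal $d$ | DBS switches | CTS switches | DBS cost | CTS cost (minimum) |
|---|---|---|---|---|---|
| 5 | 2 | 3.00 | 2.50 | 10.50 | 10.22 |
| 50 | 29 | 36.75 | 31.75 | 128.63 | 123.67 |
| 500 | 291 | 374.25 | 322.25 | 1309.88 | 1258.04 |

For fixed $p$ and $\zeta\le1/2$, the excess cost of DBS is asymptotic to $cM\zeta^2/(2(1-p))$ as $M\to\infty$. The ratio of the two costs can also be arbitrarily large. If $M$ and $\sigma$ are fixed and $p\to1/2$, the mean number of DBS switches diverges, while $Q^*$ stays bounded by Theorem 1(b).

## 6. CONCLUSION

For a uniform prior and skip-free observations, a cyclic sweep with precomputed thresholds has the least search cost, for every number of cells and every switching cost. The exact statement concerns the search cost. For the full Bayes risk we obtain an additive $O(c+s)$ guarantee under the conditions of Theorem 2. Exact solutions remain open for general priors, and for models with undershoot, such as the low-rate Poisson target simulated in [1].

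## Appendix

### 1) The Lower Bound on the Search Cost

**Proposition 2.** Let $\mathcal L=\mathbb R$ in any model, or $\mathcal L=\eta\mathbb Z$ in a lattice skip-free model. Then $Q(\phi)\ge V_{\mathcal L}$ for every selection rule $\phi$.

Assume $Q(\phi)<\infty$. Let $\mathbf P_0$ be the law under which all cells are normal. Let $\mathcal F_{k-1}$ contain everything known at the start of visit $k$, including $J_k$. Write $w_m(k)$ for the weights at the end of visit $k$, with $w_m(0)=1$, and put
$$W_k=\sum_m w_m(k),\qquad Z_k=\sum_{m\ne J_k}w_m(k-1),\qquad \Lambda_k=\frac{w_{J_k}(k)}{w_{J_k}(k-1)} .$$

**Lemma 1.** Under $\mathbf P_0$, every visit ends almost surely, $\mathbf E_0[\Lambda_k\mid\mathcal F_{k-1}]\le1$, and $Z_k\log\Lambda_k$ is integrable. Moreover,
$$MD_0\,\mathbf E\tau_0=\sum_{k\ge1}\mathbf E_0[-Z_k\log\Lambda_k],\qquad M\,\mathbf E\tau_s=\sum_{k\ge1}\mathbf E_0W_k . \tag{6}$$
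In particular, $W_k\to0$ almost surely and in $L^1(\mathbf P_0)$.

*Proof:* On the event that visit $k$ starts, $d\mathbf P_m/d\mathbf P_0=w_m(k-1)$ on $\mathcal F_{k-1}$. If $J_k\ne m$, the visit has the same conditional law under $\mathbf P_m$ and $\mathbf P_0$. Its contribution to $M\,\mathbf E\tau_0$ is therefore $\mathbf E_0[Z_k\cdot\text{length}]$.

Since $Z_k>0$ and $Q<\infty$, the length has finite conditional mean under $\mathbf P_0$. By induction, all visits end. By Wald's identity, $D_0$ times this mean equals $\mathbf E_0[-\log\Lambda_k\mid\mathcal F_{k-1}]$.

Optional stopping gives $\mathbf E_0[\Lambda_k\mid\mathcal F_{k-1}]\le1$. Integrability follows because $(\log\Lambda_k)^+\le\Lambda_k$ and $\mathbf E_0Z_k\le M$. Finally, $\mathbf P_m(\text{visit }k\text{ ends})=\mathbf E_0w_m(k)$, which gives the second identity. □

For $t>0$ define
$$N_k(t)=\#\{m:w_m(k)>t\},\qquad n_k(t)=\#\{m\ne J_k:w_m(k-1)>t\},\qquad h_k(t)=\min_{1\le j\le k}n_j(t).$$
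Both $n_k$ and $h_k$ are $\mathcal F_{k-1}$-measurable. Note that
$$n_k(t)=N_k(t)-\mathbf 1\{w_{J_k}(k)>t\},\qquad n_{k+1}(t)=N_k(t)-\mathbf 1\{w_{J_{k+1}}(k)>t\}.$$

Fix $t<1$. Then $h_k(t)$ decreases from $M-1$ to $0$ in unit steps. Let $k_1<\dots<k_{M-1}$ be the indices $k$ at which $h_{k+1}(t)<h_k(t)$. At $k=k_i$ we must have $n_k=h_k=M-i$ and $n_{k+1}=n_k-1$. The last display then gives:

$(\ast)$ *After visit $k_i$, exactly $i$ weights are at most $t$, and the next visit starts at a weight above $t$.*

For $0<u<t<1$, put
$$I(t,u)=\sum_{i=1}^{M-1}\#\{m:w_m(k_i)\le u\},\qquad d\mu=\Big(\frac1u-\frac1t\Big)du\,dt .$$
All double integrals below are over $0<u<t<1$.

**Lemma 2.** $\;MD_0\,\mathbf E\tau_0\ge M(M-1)+\mathbf E_0\iint I\,d\mu$.

*Proof:* Let $v(x,y)=\min(x,y)\,(2+|\log(x/y)|)$. This function is symmetric and satisfies $0\le v\le x+y$. Checking $x\ge y$ and $x<y$ separately gives
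$$v(x,y)-\Phi(x,y)=x\,(2+\log(y/x)).$$
Put $U_k=\sum_{m<j}v(w_m(k),w_j(k))$. Apply the identity to the old and new weights of $J_k$, against each other weight:
$$-Z_k\log\Lambda_k=U_{k-1}-U_k+G_k, \tag{7}$$
$$G_k=\sum_{m\ne J_k}\big[\Phi(w_m(k),w_{J_k}(k))-\Phi(w_m(k),w_{J_k}(k-1))\big].$$
Here $U_0=M(M-1)$. By Lemma 1, $\mathbf E_0U_k\to0$ and $G_k$ is integrable. It remains to bound $\sum_k\mathbf E_0G_k$.

Let $B_t(y)=\psi(y/t)\mathbf 1\{y<t\}$, a nonnegative, convex and nonincreasing function of $y$. Direct integration gives
$$B_t(y)=\int_0^t\mathbf 1\{y\le u\}\Big(\frac1u-\frac1t\Big)du,\qquad \Phi(x,y)=\int_0^xB_t(y)\,dt. \tag{8}$$
With $A_k(t)=\sum_mB_t(w_m(k))$, it follows that
$$G_k=\int_0^\infty n_k(t)\,[A_k(t)-A_{k-1}(t)]\,dt .$$
On each sample path the bracket has one sign for all $t$, so integrability of $G_k$ justifies Fubini's theorem.

By Lemma 1 and Jensen's inequality, the bracket has nonnegative conditional mean given $\mathcal F_{k-1}$. Replacing $n_k(t)$ by the smaller $\mathcal F_{k-1}$-measurable quantity $h_k(t)\mathbf 1\{t<1\}$ can therefore only lower the expectation. For $t<1$ we have $A_0(t)=0$, and summation by parts gives
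$$\sum_{k\le K}h_k(A_k-A_{k-1})\ \ge\ \sum_{k<K}(h_k-h_{k+1})A_k .$$
As $K\to\infty$, the right side increases to $\sum_iA_{k_i}(t)$. By (8), the integral of this sum over $t\in(0,1)$ is $\iint I\,d\mu$. Monotone convergence completes the proof. □

The rest of the argument is pathwise. Fix a path with $W_k\to0$, and define
$$\alpha(t)=\frac1M\Big[\sum_{k\ge1}N_k(t)-\binom M2\Big]\quad(0<t<1),\qquad T(x)=\sum_{i=1}^{M-1}(i-x)^+ .$$
The count $N_k(t)$ goes from $M$ to $0$ and changes by at most one per visit, so $\alpha\ge0$. The function $\alpha$ is finite and nonincreasing. It is a step function whose jumps occur only at points of $e^{\mathcal L}$. Since $W_k\ge\int_0^1N_k(t)\,dt$,
$$\frac1M\sum_{k\ge1}W_k\ge\frac{M-1}2+\int_0^1\alpha(t)\,dt. \tag{9}$$

**Lemma 3.** For $0<u<t<1$, we have $I(t,u)\ge T(\alpha(u)-\alpha(t))$.

*Proof:* Let $b_k=N_k(u)-N_k(t)$ be the number of weights in $(u,t]$, and put $x=\alpha(u)-\alpha(t)$. Then $\sum_kb_k=Mx$. The sequence $b_k$ starts at $0$, is eventually $0$, and changes by at most one per step.

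Let $X=\sum_ib_{k_i}$ and $d=\max_ib_{k_i}$. By $(\ast)$,
$$I(t,u)=\binom M2-X,\qquad b_{k_i}\le i,\qquad b_{k_i+1}\ge b_{k_i}.$$
For each $j\in\{1,\dots,d\}$, the last index $k$ with $b_k\ge j$ has $b_k=j$ and $b_{k+1}=j-1$. It is therefore not one of the $k_i$. Hence
$$Mx\ge X+d(d+1)/2. \tag{10}$$

Let $Y(x)=\sum_{i=1}^{M-1}\min(i,x)=\binom M2-T(x)$. We must show that $X\le Y(x)$. Since $b_{k_i}\le\min(i,d)$,
$$X\le Y(d)=Md-d(d+1)/2 .$$
This suffices if $x\ge d$. If $x<d$, then, because $Y$ has slope at most $M$, (10) gives
$$Y(x)\ge Y(d)-M(d-x)=Mx-d(d+1)/2\ge X.\qquad\square$$

By (6), (9) and Lemmas 2 and 3, we have $Q(\phi)\ge\mathbf E_0\widetilde F(\alpha)$, where
$$\widetilde F(\alpha)=(M-1)\Big(1+\frac\sigma2\Big)+\sigma\int_0^1\alpha(t)\,dt+\frac1M\iint T(\alpha(u)-\alpha(t))\,d\mu . \tag{11}$$
The next lemma therefore completes the proof of Proposition 2.

**Lemma 4.** $\widetilde F(\alpha)\ge V_{\mathcal L}$.

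*Proof:* Suppose first that $\alpha$ is integer-valued. Put $\theta_k=\sup\{t\in(0,1):\alpha(t)\ge k\}$, with $\sup\emptyset=0$. Each $\theta_k$ is $0$, $1$ or a jump point of $\alpha$. For almost every $t$, we have $\theta_k>t$ if and only if $k\le\alpha(t)$. Thus $\int_0^1\alpha=\sum_{k\ge1}\theta_k$.

For almost every $(t,u)$, the number of $k\ge1$ with $\theta_{k-m}>t$ and $\theta_k\le u$ is $(m-\alpha(u)+\alpha(t))^+$. Sum over $m$ and use (8):
$$\iint T(\alpha(u)-\alpha(t))\,d\mu=\sum_{k\ge1}\sum_{m=1}^{M-1}\Phi(\theta_{k-m},\theta_k).$$
If some $\theta_k$ is zero, the integral is infinite. Otherwise $\theta$ is admissible and $\widetilde F(\alpha)=F(\theta)\ge V_{\mathcal L}$.

In general, let $\alpha_\xi=\lfloor\alpha+\xi\rfloor$, with $\xi$ uniform on $[0,1)$. This function is nonnegative, nonincreasing and integer-valued, and it has no new jump points. Its mean is $\alpha$. The difference $\alpha_\xi(u)-\alpha_\xi(t)$ takes only the values $\lfloor x\rfloor$ and $\lceil x\rceil$, where $x=\alpha(u)-\alpha(t)$ is its mean. Since $T$ is affine between consecutive integers,
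$$\widetilde F(\alpha)=\int_0^1\widetilde F(\alpha_\xi)\,d\xi\ge V_{\mathcal L}.\qquad\square$$

### 2) Optimality of the CTS Policy

*Proof of Proposition 1:* For $x\ge y$, write $\Phi(x,y)=y\chi(x/y)$, where $\chi''(\rho)=(\rho-1)/\rho^2$. The function $\chi$ is strictly convex on $[1,\infty)$, so $\Phi$ and $F$ are convex.

Extend $\Phi$ by $\Phi(0,0)=0$ and $\Phi(x,0)=\infty$ for $x>0$. Then $F$ is lower semicontinuous on the compact set of nonincreasing sequences with values in $(e^{\mathcal L}\cup\{0\})\cap[0,1]$. It is finite at strictly decreasing geometric sequences. A minimizer therefore exists, and it is positive and summable.

The lower bound on $V_{\mathbb R}$ is immediate from (2). For the upper bound, $\theta_k=2^{-\lceil k/M\rceil}$ gives $F=\frac32(M-1)\log2+\sigma(3M-1)/2$.

Now let $\mathcal L=\mathbb R$. By strict convexity of $\chi$, two minimizers have the same ratios $\theta_{k-1}/\theta_k$, so they coincide. Let $g_k$ be $M\sigma$ minus the left side of (3). Since $\partial_x\Phi=\psi(y/x)$ and $\partial_y\Phi=-\psi(x/y)$ for $x\ge y$, we have $g_k=M\,\partial F/\partial\theta_k$.

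Consider a maximal run $\theta_k=\dots=\theta_j$ in the minimizer, with $1\le k\le j$. We may lower $\theta_j$, so $g_j\le0$. The common value is not $1$, since then $g_j\ge M\sigma$. We may therefore raise $\theta_k$, so $g_k\ge0$. If $j>k$, termwise comparison gives $g_j>g_k$, a contradiction. Hence $j=k$ and $g_k=0$. □

*Proof of Theorem 1:* The lower bounds are Proposition 2. For the upper bounds, run the sweep with any admissible $\theta$ such that $F(\theta)<\infty$. Let $e_k\in[0,\kappa_0]$ be the mean undershoot of $\log\theta_k$ under $f$, with $e_k=0$ for $k\le0$. Put $z_k=\theta_{k-1}+\dots+\theta_{k-M+1}$.

The weight of the target ever falls to $\theta_j$ or below with probability at most $\theta_j$, with equality when there is no undershoot. Whether visit $k$ takes place depends only on the target's observations. If the visit is to a normal cell, its length is independent of these observations. By Wald's identity, its mean length is $(\log(\theta_{k-M}/\theta_k)+e_k-e_{k-M})/D_0$. Averaging over the position of the target gives
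$$MD_0\,\mathbf E\tau_0\le\sum_{k\ge1}z_k\Big(\log\frac{\theta_{k-M}}{\theta_k}+e_k-e_{k-M}\Big),\qquad \mathbf E\tau_s\le\frac{M-1}2+\sum_{k\ge1}\theta_k. \tag{12}$$

Apply the algebraic identity (7) to the deterministic path in which visit $k$ moves a weight from $\theta_{k-M}$ to $\theta_k$. Each visit starts at a largest weight, so the subtracted terms in $G_k$ vanish. Hence
$$\sum_kz_k\log\frac{\theta_{k-M}}{\theta_k}=M(M-1)+\sum_k\sum_{m=1}^{M-1}\Phi(\theta_{k-m},\theta_k).$$
Also,
$$\sum_kz_k(e_k-e_{k-M})=\sum_ke_k(z_k-z_{k+M})\le\kappa_0M(M-1).$$
Thus $Q\le F(\theta)+(M-1)\kappa_0$.

In a skip-free model with thresholds in $e^{\mathcal L}$, all $e_k$ vanish and (12) holds with equality, so $Q=F(\theta)$. This proves (a). Taking the real minimizer proves (b); in a lattice model, CTS does at least as well by (a). □

### 3) The Bayes Risk

*Proof of Theorem 2:* Constants $C$ depend only on the observation model.

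**Upper bounds.** Take any $\phi$ with $Q(\phi)<\infty$, and stop it when some $S_m$ reaches $\log(M/c)$. A given normal cell does so with probability at most $c/M$, so $P_e\le c$. The mean time on the target is at most $(\log(M/c)+\kappa_1)/D_1$. Stopping can only reduce $\tau_0$ and $\tau_s$. Therefore
$$R\le\frac c{D_1}\log\frac Mc+\frac c{D_0}Q(\phi)+Cc. \tag{13}$$
The same reasoning gives the upper bound $c\nu_c+cQ(\phi)/D_0$ in (b).

**Extending a stopped policy.** Let $\Gamma$ have finite risk and error probability $\varepsilon$. Mutual absolute continuity gives $\varepsilon>0$. Let $T_0$ and $T_1$ be its mean times on normal cells and on the target, and let $T_s$ be its mean number of switches. Let $q$ be the probability that it stops at a cell other than $\delta$.

Continue $\Gamma$ past $\tau$ as follows. Move to $\delta$ if necessary, and observe it until its LLR has dropped by $\log(1/\varepsilon)$. If this happens, relabel the cells uniformly at random and start a nearly optimal selection rule afresh. The restart has probability at most $2\varepsilon$. The extended rule has search cost at least $Q^*$, so
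$$Q^*\le D_0T_0+\sigma T_s+\sigma q+\varepsilon\big(\log(1/\varepsilon)+\kappa_0\big)+2\varepsilon(\sigma+Q^*). \tag{14}$$

**Lower bound in (a).** Put $E=cQ^*/D_0$. By Theorem 1(b) and Proposition 1, $E\le CM(c+s)$. By (14),
$$cT_0+sT_s\ge(1-2\varepsilon)E-C(c+s). \tag{15}$$

The divergence between the laws of the stopped experiment under $H_m$ and $H_j$ equals
$$D_1\,\mathbf E_m[\text{time on }m]+D_0\,\mathbf E_m[\text{time on }j].$$
Apply data processing to the event $\{\delta=m\}$, and average over ordered pairs $m\ne j$. Convexity of the binary divergence $\mathrm{kl}$ gives
$$D_1T_1+\frac{D_0T_0}{M-1}\ge \mathrm{kl}\Big(1-\varepsilon,\frac{\varepsilon}{M-1}\Big)\ge(1-\varepsilon)\log\frac M\varepsilon-\log4 .$$

Let $\gamma=D_0/((M-1)D_1)\le1$. Then
$$R(\Gamma)\ge\varepsilon+\frac c{D_1}\Big[(1-\varepsilon)\log\frac M\varepsilon-\log4\Big]+(1-\gamma)(cT_0+sT_s).$$
Use (15), $\gamma E\le C(c+s)$ and $\varepsilon\log(1/\varepsilon)\le1$ to obtain
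$$R(\Gamma)\ge\varepsilon\Big(1-2E-\frac{c\log M}{D_1}\Big)+\frac c{D_1}\log\frac M\varepsilon+E-C(c+s).$$
For small enough $c_0$, the first bracket is at least $1/2$. Replace it by $1/2$. The resulting expression is minimized at $\varepsilon=2c/D_1$, which gives the lower bound in (4). The statement about CTS follows from (13) and Theorem 1(a).

**Lower bound in (b).** Here $q=0$ and $\varepsilon\le(M-1)c$, so (14) gives $D_0T_0+\sigma T_s\ge Q^*-o(1)$, uniformly in $\phi$.

Let $N$ be the time at which the target's own observation sequence crosses $-\log c$, so that $\mathbf EN=\nu_c$. The Chernoff bound gives $\mathbf P(N>n)\le c^{-1/2}\rho^n$ for some $\rho<1$, and hence $\mathbf EN^2=O(\log^2c)$. When the decision is correct, the target has been observed for exactly time $N$. By the Cauchy–Schwarz inequality,
$$T_1\ge\nu_c-\sqrt{\varepsilon\,\mathbf EN^2}=\nu_c-o(1).\qquad\square$$

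### 4) Binary Observations

*Proof of Corollary 1:* Put $r=e^\eta$ and $\beta=\eta(r-1)^2/r$. Since $D_0=(1-2p)\eta$, we have $\zeta=\sigma/\beta$.

For an admissible $\theta$ with finite cost, $\alpha(t)=\#\{k\ge1:\theta_k>t\}$ takes a constant value $\alpha_i$ on each band $(r^{-i-1},r^{-i})$, $i\ge0$. Let $d_i=\alpha_{i+1}-\alpha_i$. Integrating (11) band by band gives
$$F(\theta)=\frac{M-1}2\Big(\sigma+\frac\eta{1-2p}\Big)+\sigma\alpha_0+\frac\beta M\sum_{i\ge0}r^{-i-1}\big[\zeta Md_i+T(d_i)\big]+\Delta. \tag{16}$$
The term $\Delta\ge0$ comes from pairs of non-adjacent bands. It vanishes if $d_i+d_{i+1}\ge M-1$ for all $i$. Take $\alpha_0=0$ and $d_i=d$, and separate the terms proportional to $\sigma$. Since (12) holds with equality, this gives (5).

For integers $d\ge1$, we have $T(d-1)-T(d)=(M-d)^+$. If $\zeta\le1/2$, each bracket in (16) is therefore minimized by $d=\lfloor M(1-\zeta)\rfloor$. This value satisfies $2d\ge M-1$, so $\Delta=0$ and the sweep is optimal by Theorem 1(a).

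If $\zeta\le1/M$, this value is $M-1$, so DBS is optimal. If $\zeta>1/M$, start from $d_i=M-1$ and lower $d_0$ to $M-2$. This keeps $\Delta=0$ and strictly decreases (16), so DBS is not optimal. □

## References

[1] D. Chen, Q. Huang, H. Feng, Q. Zhao, and B. Hu, "Active anomaly detection with switching cost," arXiv:1810.11800, 2018.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[3] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] N. K. Vaidhiyan and R. Sundaresan, "Active search with a cost for switching actions," *Information Theory and Applications Workshop*, 2015.

[5] T. Lambez and K. Cohen, "Anomaly search with multiple plays under delay and switching costs," arXiv:2108.03082, 2021.

[6] M. Ubl, B. D. Robinson, and M. T. Hale, "Anomaly search over many sequences with switching costs," arXiv:2303.09647, 2023.

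[7] D. Feldman, "Contributions to the 'two-armed bandit' problem," *Ann. Math. Statist.*, vol. 33, 1962.

[8] L. Rodman, "On the many-armed bandit problem," *Ann. Probab.*, vol. 6, 1978.

[9] E. C. Posner and H. Rumsey, "Continuous sequential decision in the presence of a finite number of hypotheses," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[10] P. A. Ernst, L. C. G. Rogers, and Q. Zhou, "When is it best to follow the leader?" *Stochastic Process. Appl.*, vol. 130, 2020.

[11] "Yes, follow the leader! On optimal Gaussian scanning," arXiv:2612.45534.

[12] V. Dragalin, "A simple and effective scanning rule for a multi-channel system," *Metrika*, vol. 43, 1996.

[13] J. S. Banks and R. K. Sundaram, "Switching costs and the Gittins index," *Econometrica*, vol. 62, 1994.

[14] E. N. Gilbert, "Optimal search strategies," *J. Soc. Indust. Appl. Math.*, vol. 7, 1959.

[15] K. Onaga, "Optimal search for detecting a hidden object," *SIAM J. Appl. Math.*, vol. 20, 1971.

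[16] U. Lössner and I. Wegener, "Discrete sequential search with positive switch cost," *Math. Oper. Res.*, vol. 7, 1982.

[17] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[18] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.
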